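# Memory Bounds for Self-Stabilizing Gossip Coverage with Local Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durham, Carli, Frasca, and Bullo divide a graph among $N$ robots by letting neighbors repeatedly re-partition the union of their territories. We ask how good any such rule can be if each robot sees only its territory and the incident edges, keeps $b$ further bits, and the team must come to rest from every initial state. Fix $N\ge4$ and consider graphs with at most $n$ vertices and integer weights up to $n^5$. A rule that rests at centroidal Voronoi partitions, as theirs does, has approximation ratio $\Omega(n/(b+\log n))$, so it needs $\Omega(n)$ bits for any constant ratio. Without the Voronoi requirement, $\log_2\log_2 n\pm O(1)$ bits are necessary and sufficient for every large enough constant ratio. Ratios sufficiently close to one need $\Omega(n)$ bits under every rule. The upper bound is a randomized rule with ratio $O(\log N)$, and $O(1)$ on planar graphs. It converges almost surely, but we give no polynomial bound on its running time.

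## I. Introduction

A team of robots that answers service requests can split its workspace into territories, one per robot. The quality of the split is the expected distance from a request to the robot responsible for it. When communication is limited to occasional meetings of two robots, the split has to be improved two territories at a time.

The algorithm of Durham, Carli, Frasca, and Bullo [1] makes the best possible exchange at each meeting. It stops at a *pairwise-optimal* partition, which is a special kind of centroidal Voronoi partition. Restricting the equilibria in this way works well in their experiments. It is natural to go further, with a cleverer rule or longer messages, until only near-optimal equilibria remain.

We show that for robots with local maps this program needs a linear number of extra bits per robot. The obstacle is the Voronoi property itself: a rule that gives it up needs only a doubly logarithmic number.

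### Literature Review

No approximation ratio is proved in [1]. Sadeghi, Asghar, and Smith [2] give a bad example for move-to-centroid rules and a distributed swap algorithm with ratio close to 5. Their robots use distances to vertices in other territories, which a local map does not determine.

The closest work on the value of information is by Marden [3] and Iwase et al. [4]. They maximize a coverage reward. They show that purely local decisions can lose a factor of order $N$, whereas sharing a few global quantities gives a factor 2. A guarantee on that reward does not bound the ratio of expected distances. We know of no earlier lower bound for expected distance that holds for arbitrary pairwise rules with memory.

Algorithms that come to rest from every state are called silent and self-stabilizing [5], and they are closely tied to locally checkable certificates [6]. Certificates of approximate optimality were introduced in [7]. They have since been built from duality [8], ball growing [9], and rounded weights [10], and we use all three ideas. In our setting, however, the partition being certified also decides what each verifier can see. Other borrowed tools are credited where they appear.

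### Statement of Contributions

We determine how much memory pairwise rules need. For fixed $N\ge4$ and weights up to $n^5$, the results are as follows.

| Required ratio | Allowed equilibria | Bits per robot |
|---|---|---|
| any constant | Voronoi-type | $\Omega(n)$ |
| a large enough constant | arbitrary | $\log\log n\pm O(1)$ |
| a constant close enough to 1 | arbitrary | $\Omega(n)$ |

The first row covers every refinement of pairwise optimality that the robots can check in pairs. The second extends to a trade-off between memory and ratio that is tight up to an additive constant. The linear bounds are proved on sparse graphs, where they are tight up to a logarithmic factor. We do not claim the linear bounds for planar graphs, or any lower bound for rules that never come to rest.

### Paper Structure and Notation

Section II defines the coverage problem, and Section III gives the model and the theorems. Sections IV and V prove the lower and upper bounds, with three lemmas deferred to the appendices. Section VI concludes. Logarithms are to base 2, and $a_+=\max\{a,0\}$.

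## II. Preliminaries

### A. Environments and Partitions

An *environment* is a connected graph $G=(Q,E)$ with edge lengths $w$ and vertex priorities $\phi$. For $2\le N<n\le W$, let $\mathcal G(n,W)$ be the class of environments with $N<|Q|\le n$ whose lengths and priorities are integers in $[1,W]$.

We write $d$ for distance in $G$, $d_A$ for distance in the subgraph induced by $A$, and $B(x,a)$ for a closed ball in $G$. A *partition* $P=(P_1,\dots,P_N)$ divides $Q$ into nonempty connected territories. Two robots are *adjacent* if an edge joins their territories.

### B. Cost Functions

Define
$$H(P_i)=\min_{c\in P_i}\sum_{x\in P_i}\phi(x)\,d_{P_i}(c,x),\qquad H(P)=\sum_i H(P_i).$$
A minimizing $c$ is a *centroid* of $P_i$. Up to normalization, $H(P)$ is the expected distance minimized in [1]. Its minimum is
$$H^*=\min_{|C|\le N}\sum_x\phi(x)\,d(x,C),$$
because $d_{P_i}\ge d$, and Voronoi cells with ties broken by index contain the shortest paths to their generators. On $\mathcal G(n,W)$ we have $1\le H^*\le W^4$.

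### C. Voronoi-type Partitions

**Definition II.1 (Voronoi-type Partition).** A partition is *Voronoi-type* if centroids $c_1,\dots,c_N$ can be chosen with the following property. Any two vertices that have the same distance vector $(d(\cdot,c_i))_i$, with a unique smallest entry, have the same owner.

This includes centroidal Voronoi partitions with any tie-breaking. It also includes power diagrams and additively or multiplicatively weighted diagrams generated by the centroids, with ties broken by index.

A partition is *pairwise-optimal* if no adjacent pair can lower $H$ by re-partitioning its union. Such partitions are centroidal Voronoi [1, Prop. II.8]. In particular, optimal partitions are Voronoi-type.

## III. Model, Problem Formulation, and Main Results

### A. Robot Network Model

Robot $i$ knows its identifier and the parameters $N,n,W$. It also holds:

- a *view*, consisting of the vertices of $P_i$, their priorities, and all edges incident to them, with lengths and endpoint names;
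- a *register* of $b$ bits.

A *state* is a partition together with the contents of the registers. At each step two adjacent robots meet. We assume that, given the past, each adjacent pair is chosen with probability at least some fixed $\bar\pi>0$. This is the property that the motion protocol provides in [1, Prop. IV.2].

**Definition III.1 (Pairwise Rule).** A *$b$-bit rule* maps the identifiers, views, and registers of the meeting robots $i,j$ to two new registers and a division of $P_i\cup P_j$ into two nonempty connected territories. It may use randomness and unlimited computation. An *equilibrium* is a state that every adjacent pair leaves unchanged with probability one.

**Remark III.2 (Local Maps).** The Pairwise Partitioning Rule of [1] is a 0-bit rule. The robots there can store all of $G$, but the rule consults only $P_i\cup P_j$. In our model, any knowledge of the rest of $G$ that a rule uses is charged to the register.

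### B. Problem Statement

A rule *has ratio $\rho$* on a class of environments if, on each of them:

1. it reaches an equilibrium almost surely from every state; and
2. every equilibrium satisfies $H(P)\le\rho H^*$.

Allowing every initial state means that the team recovers when a change in the environment makes its registers obsolete. We seek the least $b$ for which ratio $\rho$ is possible.

### C. Lower Bounds

In the next three theorems, $\alpha$ and $\varepsilon_0$ are positive absolute constants.

**Theorem III.3 (Voronoi Equilibria).** *Let $N\ge4$ and $W\ge n^5$. Suppose a $b$-bit rule has ratio $\rho$ on $\mathcal G(n,W)$ and has at least one Voronoi-type equilibrium in every environment. Then*
$$\rho\ \ge\ \frac{\alpha\,n}{N(b+\log n)}.$$

**Theorem III.4 (Near-optimal Equilibria).** *Let $N\ge4$ and $W\ge n^5$. Every rule with ratio $1+\varepsilon_0$ on $\mathcal G(n,W)$ has $b\ge\alpha n/N-\log N$.*

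**Theorem III.5 (Arbitrary Equilibria).** *Let $N\ge3$. Every rule with ratio $\rho$ on the unit-length paths in $\mathcal G(n,W)$ has*
$$b\ \ge\ \log\frac{\log W}{\log 2\rho}-\log(3N^2).$$

### D. The Price Rule

For a price $\lambda\ge0$, define
$$V_i(\lambda)=\min_{S\subseteq P_i}\Big\{\sum_{x\in P_i}\phi(x)\,d\big(x,\,S\cup(Q\setminus P_i)\big)+\lambda(|S|-1)\Big\}.$$
This is the cost of serving $P_i$ when robots can be bought or sold at price $\lambda$ and every outside vertex already holds one. It depends only on the view of robot $i$.

The rule has parameters $\beta\ge2$ and $\rho$. A register holds a one-bit flag and a *table* $(\mu,p,y_1,\dots,y_N,z_1,\dots,z_N)$. The table is *valid* if $\mu$ is an integer power of $\beta$ in $[1/(N\rho),W^4]$ and the other entries are integers with
$$0\le p\le16N,\quad y_i\ge0,\quad |z_i|\le16N^2,\quad \sum_i y_i\le 2N\le\sum_i z_i.$$

---

**Price Rule.** When robots $i$ and $j$ meet:

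1. They test that both flags are down, that their tables are valid and equal, and that
$$H(P_k)\le\rho\mu\,y_k\quad\text{and}\quad V_k(p\mu)\ge\mu\,z_k\qquad(k=i,j).\tag{1}$$
2. If the test passes, they change nothing.
3. Otherwise they draw their new territories and registers uniformly from all possibilities.

---

### E. Convergence and Memory Properties

**Theorem III.6 (Price Rule).** *There is an absolute constant $C_0$ such that, for $N\ge2$ and $2\le\beta\le W$, the Price Rule with $\rho=C_0\beta\log N$ has ratio $\rho$ on $\mathcal G(n,W)$. With $\rho=C_0\beta$, it has ratio $\rho$ on the planar members of the class. In both cases it uses*
$$b\ \le\ \log\frac{\log W}{\log\beta}+O(N\log N)$$
*bits.*

Fix $N\ge3$. By Theorems III.5 and III.6, the optimal register size is $\log(\log W/\log\rho)\pm O(1)$ for all $\rho$ between a large constant and $W$.

**Remark III.7 (Leaving an Optimum).** Fix $N\ge4$ and $W=n^5$. By Theorem III.3, a rule with constant ratio and $o(n)$ bits has, for large $n$, an environment in which none of its equilibria is pairwise-optimal. There it must decline an exchange that lowers the cost. It must also leave a globally optimal partition if started at one.

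**Remark III.8 (Running Time).** The Price Rule shows what a given amount of memory permits. Its search is blind, and evaluating $V_i$ is a facility location problem, so we do not offer it as a fast algorithm.

## IV. Lower Bound Proofs

The linear bounds use passages that wind through three territories, so that no two robots can tell whether a passage is open.

### A. Hidden Passages

Take $N-1$ *hubs* $h_1,\dots,h_{N-1}$ of priority $n^5$. The first three form a triangle of unit edges, and each further hub is attached to $h_1$ by a unit edge. Every other vertex is *ordinary*. It has a color $k\in\{1,2,3\}$ and is joined to $h_k$ by an edge of length $L$.

Edges between ordinary vertices have length 1. The components of the subgraph on the ordinary vertices are called *clusters*. If $x$ has color $k$ and $c$ lies outside the cluster of $x$, then
$$d(x,c)=L+d(h_k,c).\tag{2}$$
Indeed, a path leaves the cluster by an edge of length $L$. Leaving from a vertex other than $x$ costs at least one more unit and saves at most one.

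A *passage* between two ordinary vertices $o,o'$ has a *key* $(\xi^1,\xi^2,\xi^3)\in(\mathbb F_2^s)^3$. It encodes a reversible register program, in the style of [11]. For $t=1,\dots,s$, apply the following five bijections to $(a_1,a_2,a_3)\in\mathbb F_2^3$:
$$a_1\mathrel{+}=\xi^1_t,\quad a_2\mathrel{+}=a_1\xi^2_t,\quad a_3\mathrel{+}=a_2\xi^3_t,\quad a_2\mathrel{+}=a_1\xi^2_t,\quad a_1\mathrel{+}=\xi^1_t.$$
Represent each bijection as a perfect matching between two new layers of eight vertices. Both layers have color $k$ if the bijection uses $\xi^k$. Link successive bijections by identity matchings. Finally, join $o$ to $000$ in the first layer and $o'$ to $001$ in the last.

The passage has $80s$ vertices, which form eight disjoint paths. The program sends $000$ to $(0,0,\sum_t\xi^1_t\xi^2_t\xi^3_t)$. If this sum is 1, the passage is *open* and joins $o$ to $o'$ by a path of length $10s+1$. Otherwise it is *closed* and does not join them.

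Consider a layout with at most $n$ vertices and $m$ passages. An *assignment* $\omega=(\omega^1,\omega^2,\omega^3)$ lists all the keys, with $\omega^k$ collecting the strings $\xi^k$. It is *closed* if every passage is closed. The following lemma is proved in Appendix A.

**Lemma IV.1 (Pairwise Conditions).** *Let $\mathcal A$ be a set of assignments defined by a conjunction of conditions, each involving at most two of $\omega^1,\omega^2,\omega^3$. Suppose $\mathcal A$ contains at least a fraction $2^{-J}$ of the closed assignments, and*
$$\sum_{t>D}\binom mt\,2^{(1-s/10)t}<2^{-J}.\tag{3}$$
*Then some assignment in $\mathcal A$ has at most $D$ closed passages.*

A *piece* is a passage, or a single ordinary vertex outside the passages. Call a partition *$k$-regular* if the hubs have distinct owners and, outside a union $Y$ of at most $k$ pieces, each ordinary vertex has the same owner as its hub.

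**Lemma IV.2 (Persistence of Equilibria).** *Let $1\le k\le n$. For each closed assignment, suppose an equilibrium with a $k$-regular partition is given. If (3) holds for some*
$$J\ \ge\ N(b+\log N)+k\big(\log(3n/k)+163s\big),$$
*then one of the given states is also an equilibrium under an assignment with at most $D$ closed passages.*

*Proof.* In a regular partition, $h_4,\dots,h_{N-1}$ are singleton territories, so only four robots own ordinary vertices. For each closed assignment, record:

- the registers and the owners of the hubs;
- the pieces that make up $Y$, and their keys;
- the owner of each vertex of $Y$.

The record determines the state. There are at most $2^{Nb}N^N(3n/k)^k\,2^{3sk}\,4^{80sk}\le2^J$ records. Fix the most frequent one.

Now consider all assignments that agree with the recorded keys. An edge that varies among them joins two vertices of the same color outside $Y$. Both ends lie in the territory of their hub and are adjacent to that hub. So the recorded territories stay connected, and the same pairs of robots stay adjacent.

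For $j=1,2,3$, the view of the owner of $h_j$ depends only on $\omega^j$. All other views are constant. Let $\mathcal A$ consist of the assignments that agree with the recorded keys and make the recorded state an equilibrium. Each condition defining $\mathcal A$ involves at most two of the $\omega^j$, so Lemma IV.1 applies. ∎

### B. Proof of Theorem III.3

We use expanders [12]. There is a constant $\Delta$ such that, for every $M\ge2$, some graph on $M$ vertices with degrees at most $\Delta$ has at least $t$ edges leaving each set of $t\le M/2$ vertices. Put
$$s=40\lceil N(b+\log n)\rceil,\qquad M=\lfloor n/(50\Delta s)\rfloor,\qquad D=3300(\Delta+1).$$
We may assume $M>2D$ and $\rho\le n$, since otherwise the theorem holds for small $\alpha$.

Make the vertices of the expander *terminals*, with color 1 and priority $n$, and replace each of its edges by a passage. Add two *leaves* of each color, joined only to their hub. Leaves and passage vertices have priority 1, and $L=n^2$. The graph has at most $N+5+M+40\Delta sM\le n$ vertices and $O(n)$ edges.

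*Voronoi-type equilibria are regular.* Take a closed assignment and a Voronoi-type equilibrium for it. Since $H^*\le(M+1)nL<n^4$, the equilibrium costs less than $n^5$. Each hub is therefore the unique centroid of its territory.

Let $z$ be the remaining centroid in Definition II.1. All passages are closed, so the cluster of $z$ lies in at most $\Delta+1$ pieces and contains at most one terminal. By (2), the vertices of color $k$ outside this cluster have the same distance vector, with $h_k$ uniquely nearest. Hence they have one owner. Among them is a leaf, whose connected territory contains a centroid other than the leaf, and so contains $h_k$. The partition is therefore $(\Delta+1)$-regular, and the owner of $h_1$ has at least $M-1$ terminals.

*Opening the passages.* Apply Lemma IV.2 with $k=\Delta+1$ and $J=165(\Delta+1)s$. Since $2m\le2n\le2^{s/20}$, the left side of (3) is at most
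$$\sum_{t>D}2^{-st/20}<2^{-sD/20}=2^{-J}.$$
So one of these states is an equilibrium when at most $D$ passages are closed. There the territory of $h_1$ costs at least $\min\{n^5,(M-1)nL\}=(M-1)n^3$.

Delete from the expander the edges whose passages are closed. The components of size at most $M/2$ then contain at most $2D$ vertices in total, so one component contains at least $M-2D$ terminals. Place robots on the hubs and on one of these terminals. Every terminal of that component is then within distance $n$ of a robot, so
$$H^*\le Mn^2+2DnL+nL\le(2D+2)n^3.$$
Thus $\rho\ge(M-1)/(2D+2)$, which proves the theorem. ∎

### C. Proof of Theorem III.4

We may assume that $n/N$ exceeds a large constant. Put $s=50$, $L=1002$, $q=10^6$, and $m=\lfloor n/5000\rfloor\ge64$.

Join a vertex $o$ by passages to $m$ *clients* of priority $q$. Add a *decoy* of priority $mq/8$, joined only to its hub. The vertex $o$, the clients, and the decoy have color 1. The vertex $o$ and the passage vertices have priority 1, and there are at most $mq/200$ of them. The graph has at most $n$ vertices.

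Let $A=mqL$, and let $T\le2A$ be $L$ times the total priority of the ordinary vertices. Placing robots on the hubs and the decoy costs $T-A/8$. An equilibrium therefore costs at most $T-A/8+2\varepsilon_0A<n^5$, and the hubs are centroids.

Take a closed assignment, and let $\varepsilon_0<1/32$. Every cluster other than the decoy has total priority at most $q+mq/200\le mq/32$. If the remaining centroid were in such a cluster, the cost would be at least $T-A/32$, which is too large. So the decoy is a centroid and forms a territory by itself.

By (2), any other ordinary vertex that is not in the territory of its hub adds at least 1 to the cost. The partition is thus $k$-regular for every $k\ge2\varepsilon_0A+1$.

Choose a constant $\delta>0$ so small that $k=\lfloor\delta n\rfloor$ satisfies $k(\log(3n/k)+163s)\le m/2$. Then choose $\varepsilon_0$ so small that $2\varepsilon_0A+1\le k$ for large $n$.

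Suppose that $N(b+\log N)\le m/2$. Then Lemma IV.2 applies with $J=m$ and $D=m/2$, because $\sum_{t>m/2}\binom mt16^{-t}<2^{-m}$. We obtain an equilibrium, with the decoy still a territory, in an environment where at least half the passages are open. Its cost is at least $T-A/8$.

An open passage has length $501=L/2$, so placing robots on the hubs and on $o$ costs at most $T-A/4$. The ratio is then at least $17/16$, a contradiction. Hence $b>m/(2N)-\log N$. ∎

### D. Proof of Theorem III.5

Let $K=\lfloor\rho\rfloor+1\le2\rho$. For each $t\ge0$ with $K^{2t+1}\le W$, take the unit-length path $v_0,\dots,v_N$ with $\phi(v_0)=K^{2t}$, $\phi(v_N)=K^{2t+1}$, and all other priorities $W$.

Every partition has exactly one two-vertex territory, and its cost is the smaller priority there. At an equilibrium this territory must be $\{v_0,v_1\}$. For one equilibrium, record the owners of $v_{N-1}$ and $v_N$ and the register of the former.

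Suppose $t'<t$ have the same record. In the environment and state for $t$, replace $\phi(v_N)$ and the register of its owner by those for $t'$. Every adjacent pair now sees what it saw in one of the two equilibria, so the new state is an equilibrium. It costs $K^{2t}$, whereas $H^*\le K^{2t-1}$, a contradiction.

There are thus at most $N^22^b$ values of $t$, which gives $\log_KW\le3N^22^b$. ∎

## V. Convergence and Performance Proofs

Fix an optimal set $C=\{c_1,\dots,c_N\}$ of distinct centers. Let $r(x)$ and $r_2(x)$ be the smallest and second smallest of the distances $d(x,c_i)$, so that $H^*=\sum_x\phi(x)r(x)$. The next two lemmas are proved in Appendices B and C.

**Lemma V.1 (Common Price).** *For $O\subseteq Q$, let $F(O)=\sum_x\phi(x)\min\{d(x,O),r_2(x)\}$. There is $g\in[0,H^*]$ such that, for every $O$,*
$$H^*\le5F(O)+2g(|O|-N).$$

Given a partition and $\varepsilon>0$, call $x$ *exposed* if $B(x,\varepsilon r_2(x))$ meets more than one territory.

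**Lemma V.2 (Padded Territories).** *There are an absolute constant $\kappa\ge1$, a number $\varepsilon\in(0,1]$, and a partition $P$ with*
$$H(P)\le\kappa H^*,\qquad\sum_{x\text{ exposed}}\phi(x)r_2(x)\le H^*/10.$$
*Here $1/\varepsilon=O(\log N)$ in general, and $1/\varepsilon=O(1)$ if $G$ is planar.*

Call a state *accepted* if every adjacent pair passes the test. The accepted states are exactly the equilibria of the Price Rule.

**Lemma V.3 (Stabilization).** *If an accepted state exists, then some accepted state is reached almost surely from every state.*

*Proof.* We first show, by induction on $N$, that any two partitions are connected by pairwise exchanges (compare [13]). The case $N=1$ is trivial. Choose $v$ with $G-v$ connected, and let $A$ be the territory of $v$. If $A\ne\{v\}$, some $u\in A\setminus\{v\}$ is adjacent to another territory. Take a spanning tree of $A$ rooted at $v$, and give the subtree of $u$ to that territory. Repeat until $\{v\}$ is a territory, and then pass it to robot $N$ by swapping whole territories. Exchanges are reversible, so the induction hypothesis for $G-v$ proves the claim.

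Now start from a state that is not accepted. Each of the following steps has positive probability:

1. A failing pair raises its flags, and raised flags spread to all robots.
2. Keeping the flags raised, the robots move to the partition of an accepted state.
3. In a spanning tree of the robots' adjacency graph, a leaf meets its neighbor and takes its final register, while the neighbor keeps its flag raised. Delete the leaf and repeat. The last two robots take their final registers together.

The state space is finite, so the length and the probability of this sequence are bounded uniformly over starting states. The lemma follows. ∎

*Proof of Theorem III.6.* There are $O(\log W/\log\beta)$ choices of $\mu$ and $N^{O(N)}$ choices of the other entries. This gives the bound on $b$.

*Accepted states are good.* Taking $S=C\cap P_i$ shows that $\sum_iV_i(\lambda)\le H^*$ for every partition and every $\lambda$. In an accepted state all robots hold the same table, so (1) gives
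$$H(P)\le\rho\mu\sum_iy_i\le\rho\mu\sum_iz_i\le\rho\sum_iV_i(p\mu)\le\rho H^*.$$

*An accepted state exists.* Take $P$ and $\varepsilon$ from Lemma V.2, and choose $C_0$ so that $\rho\ge40\kappa\beta/\varepsilon$. Put $\lambda=2\varepsilon g/5$ and $u=\varepsilon H^*/(40N)$.

Let $S_i$ attain $V_i(\lambda)$, and let $O=\bigcup_iS_i$. If $x\in P_i$ is not exposed, its distance to $S_i\cup(Q\setminus P_i)$ is at least $\varepsilon\min\{d(x,O),r_2(x)\}$. By Lemmas V.1 and V.2,
$$\sum_iV_i(\lambda)\ge\varepsilon\big(F(O)-H^*/10\big)+\lambda(|O|-N)\ge\varepsilon H^*/10=4Nu.$$

Set $p=\lceil\lambda/u\rceil\le16N$. Since $|S|-1\ge-1$, we have $V_i(pu)\ge V_i(\lambda)-u$ and $V_i(pu)\ge-16Nu$. The integers $\lfloor V_i(pu)/u\rfloor$ therefore sum to at least $2N$, and each is at least $-16N$. Truncating them at $16N^2$ keeps the sum at least $2N$. Call the results $z_i$.

Let $\mu$ be the largest integer power of $\beta$ not exceeding $u$. The distance terms in $V_i$ are nonnegative, so
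$$V_i(p\mu)\ge(\mu/u)V_i(pu)\ge\mu z_i.$$
Also $\rho\mu>\rho u/\beta\ge\kappa H^*/N$. Hence $\mu$ is in the permitted range, and the integers $y_i=\lceil H(P_i)/(\rho\mu)\rceil$ sum to at most $2N$.

With this table in every register and all flags down, the state is accepted. Lemma V.3 completes the proof. ∎

**Remark V.4 (Storing the Map).** Replace the table by a description of an environment and an optimal partition of it, and replace (1) by the condition that the views agree with this description. The proof of Lemma V.3 is unchanged, and the resulting rule has ratio 1. On graphs with $O(n)$ edges it uses $O(n\log W)$ bits. For fixed $N$, constant ratio, and $W=n^5$, Theorems III.3 and III.4 are therefore tight on such graphs up to a factor $O(\log n)$.

## VI. Conclusion

For a fixed team of at least four robots with local maps, no rule that comes to rest at pairwise-optimal partitions achieves a constant ratio on general graphs with sublinear memory. Moving the boundaries away from the Voronoi boundaries lets the robots verify a lower bound on the optimum. With polynomially bounded weights, the memory needed then drops to $\log\log n+O(1)$ bits.

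Three questions remain open here: whether the factor $\log N$ is necessary on general graphs, whether the $O(N\log N)$ bits of the table can be reduced, and whether the same memory permits convergence in polynomial time.

## Appendix A: Proof of Lemma IV.1

We use the discrepancy bound of Babai, Nisan, and Szegedy [14]. For independent uniform $x,y,z\in\mathbb F_2^l$ and functions $f_1,f_2,f_3$ with values in $[-1,1]$, two applications of Cauchy–Schwarz give
$$\Big|\mathbb E\,f_1(y,z)f_2(x,z)f_3(x,y)(-1)^{\sum x_ty_tz_t}\Big|^4\le\mathbb E_{x,x',y,y'}\Big|\mathbb E_z(-1)^{\sum(x_t+x'_t)(y_t+y'_t)z_t}\Big|=(3/4)^l.$$
The expectation on the left therefore has absolute value at most $2^{-l/10}$.

Choose an assignment uniformly. Let $\chi_j=1$ if passage $j$ is closed and $\chi_j=-1$ otherwise. The $\chi_j$ are independent, with mean $(3/4)^s\ge0$, so all passages are closed with probability at least $2^{-m}$. Writing $1+\chi_j=2\chi_j+(1-\chi_j)$, we get
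$$2^{-J}\le\mathbb E\Big[1_{\mathcal A}\prod_j(1+\chi_j)\Big]=\sum_{I\subseteq\{1,\dots,m\}}2^{|I|}\,\mathbb E\Big[1_{\mathcal A}\prod_{j\in I}\chi_j\prod_{j\notin I}(1-\chi_j)\Big].$$
Only assignments whose closed passages all lie in $I$ contribute to the term for $I$. If the lemma fails, the terms with $|I|\le D$ therefore vanish.

For any other $I$, condition on the keys outside $I$ and use the discrepancy bound with $l=s|I|$. The last product is nonnegative and has mean at most 1, so the term is at most $2^{(1-s/10)|I|}$. Summing over $I$ contradicts (3). ∎

## Appendix B: Proof of Lemma V.1

We adapt the swap analysis of [15], in the form given in [16], to truncated distances and to sets $O$ of any size. Let
$$g=\max_{y\in Q}\sum_x\phi(x)\big(r(x)-d(x,y)\big)_+\in[0,H^*].$$
Write $f(x)=\min\{d(x,O),r_2(x)\}$. Let $(Q_c)_{c\in C}$ be a Voronoi partition generated by $C$, and put $F_c=\sum_{x\in Q_c}\phi(x)f(x)$.

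Let $\pi$ send each $y\in O$ to a nearest center. When $d(x,O)<r_2(x)$, let $\sigma(x)$ be a point of $O$ nearest to $x$. Define
$$\Gamma_y=\sum_{x:\,\sigma(x)=y}\phi(x)\big(r(x)-f(x)\big)\le g.$$
Where $\sigma$ is undefined we have $f=r_2\ge r$. Hence $H^*-F(O)\le\sum_y\Gamma_y$.

Let $x\in Q_c$. If $\sigma(x)$ is undefined or $\pi(\sigma(x))\ne c$, then
$$r_2(x)-r(x)\le2f(x).\tag{4}$$
The first case is immediate. In the second, $r_2(x)\le d(x,\pi(\sigma(x)))\le f(x)+d(\sigma(x),c)\le2f(x)+r(x)$.

Replacing one center cannot lower the cost, which gives two bounds.

- If $\pi^{-1}(c)$ is empty, replace $c$ by a vertex attaining $g$. By (4), $g\le\sum_{x\in Q_c}\phi(x)(r_2(x)-r(x))\le2F_c$.
- If $\pi^{-1}(c)=\{y\}$, replace $c$ by $y$. Serve $\sigma^{-1}(y)$ from $y$, and the rest of $Q_c$ from $C\setminus\{c\}$. By (4), $\Gamma_y\le2F_c$.

Let $N_0$ centers have no preimage. Let $N_2$ centers have at least two, and let these have $l$ preimages in total. Then $|O|-N=l-N_2-N_0\ge l/2-N_0$. So these $l$ points contribute at most $gl\le2g(|O|-N)+2gN_0$ to $\sum_y\Gamma_y$. Together with the two bounds above, this yields
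$$H^*-F(O)\le4F(O)+2g(|O|-N).\qquad∎$$

## Appendix C: Proof of Lemma V.2

We construct a random partition with $\mathbb E\,H(P)=O(H^*)$ and
$$r_2(x)\Pr[x\text{ is exposed}]\le r(x)/50\quad\text{for all }x.\tag{5}$$
The lemma then follows by applying Markov's inequality to its two quantities.

### General graphs

We use a version of Filtser's Relaxed-Voronoi procedure [17] that controls distances inside each territory. Let $\nu=\ln(400N)$ and $\varepsilon=1/(20000\nu)$. Let $T_1,\dots,T_N$ be independent exponential variables of rate $\nu$, and put $R_j=\min\{2,1+T_j\}$.

Build $P_1,\dots,P_N$ in order. In round $j$, a walk from $c_j$ through unassigned vertices is *$R$-admissible* if each prefix, ending at a vertex $v$, has length at most $R\,r(v)$. Let $P_j$ be the set of endpoints of $R_j$-admissible walks. No such walk reaches another center, so $c_j\in P_j$. The set $P_j$ is connected, and $d_{P_j}(c_j,x)\le2r(x)$ on it.

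Every vertex is assigned. Otherwise take an unassigned $x$ with $r(x)$ minimal. Its predecessor on a shortest path from $C$ lies in some $P_j$, and since $R_j\ge1$, the admissible walk to that predecessor extends to $x$. Thus $P$ is a partition, and $H(P)\le2H^*$.

Fix $x$, and put $a=\varepsilon r_2(x)$ and $B=B(x,a)$. Suppose first that $r(x)<r_2(x)/4$. Then each $v\in B$ is at distance at least $(1-\varepsilon)r_2(x)>2r(v)$ from every center except the one nearest to $x$. So $x$ is never exposed.

Otherwise $a\le4\varepsilon r(x)$, and $r\ge r(x)/2$ on $B$. Condition on the rounds before $j$, and suppose $B$ is still entirely unassigned. Let $\theta$ be the least $R\ge1$ for which an $R$-admissible walk reaches $B$. Round $j$ can meet $B$ only if $\theta\le2$.

In that case, continue such a walk inside $B$, through $x$, to any chosen vertex of $B$. Each new prefix, ending at $v$, has length at most
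$$\theta\big(r(v)+2a\big)+2a\le(\theta+48\varepsilon)\,r(v).$$
So if round $j$ meets $B$ without taking all of it, then $T_j>1$ or $\theta\le1+T_j<\theta+48\varepsilon$. By memorylessness, the second event has probability at most $48\varepsilon\nu$ times the probability that round $j$ meets $B$.

Summing over the first round that meets $B$ gives $\Pr[x\text{ is exposed}]\le Ne^{-\nu}+48\varepsilon\nu\le1/200$. Since $r_2(x)\le4r(x)$, this proves (5).

### Planar graphs

We use the following consequence of [18, Theorem 3]. There is a constant $\gamma_0$ such that, for every $t>0$, every weighted planar graph has a random partition into connected blocks whose induced subgraphs have diameter at most $t$, and in which each ball of radius $a$ is split with probability at most $\gamma_0a/t$. We apply it to layers defined by the distance to $C$, an idea from the extension literature [19].

Choose $\theta$ uniformly in $[0,1)$ and define *thresholds* $t_k=2^{k+\theta}$ for $k\in\mathbb Z$. For $c\in C$, let $t(c)$ be the threshold in $(r_2(c)/8,\,r_2(c)/4]$. The *core* of $c$ is $\{x:d(x,c)<t(c)\}$. The cores are disjoint, and each contains the shortest paths from its vertices to its center.

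Layer $k$ consists of the vertices outside the cores with $t_k\le r(x)<t_{k+1}$. Divide the subgraph it induces into blocks, using $t=t_k$. Call cores and blocks *parts*. With $\gamma=4+2\gamma_0$, we claim that for $x\notin C$,
$$\Pr[B(x,a)\text{ meets two parts}]\le\gamma a/r(x).\tag{6}$$

We may assume $a\le r(x)/2$. The interval $[r(x)-a,r(x)+a]$ contains a threshold with probability at most $4a/r(x)$. If it contains none, there are two cases.

- The ball meets the core of some $c$. Then $r<t(c)$ on the whole ball, and all its vertices are at distance less than $t(c)+2a<r_2(c)/2$ from $c$. So $c$ is their nearest center, and the ball lies in the core.
- The ball meets no core. Then it lies in a single layer, with $t_k>r(x)/2$, and is also a ball of that layer's subgraph. It is split with probability at most $2\gamma_0a/r(x)$.

This proves (6).

Give each edge $\{u,v\}$ between different parts the length $w_{uv}+r(u)+r(v)$. Contract the parts, and take a shortest-path forest rooted at the cores. Its trees define the territories.

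Follow the forest from a vertex $x$ in a block to its center. Crossing a block costs at most the value of $r$ at the exit vertex. Crossing the core costs the value of $r$ at the entry vertex. The distance inside the territory is therefore at most the contracted distance from $x$ to the cores.

Now fix a shortest path in $G$ from $x$ to $C$. An edge $\{u,v\}$ on it, with $r(v)=r(u)+w_{uv}$, has new length $2r(v)$ if it joins different parts. By (6), this happens with probability at most $\gamma w_{uv}/r(v)$. The expected contracted distance is thus at most $2\gamma r(x)$. A vertex in a core is at distance $r(x)$ from its center, so $\mathbb E\,H(P)\le(2\gamma+1)H^*$.

Finally, take $\varepsilon=1/(20000\gamma)$. If $r(x)<r_2(x)/20$, the center $c$ nearest to $x$ has $r_2(c)\ge0.95\,r_2(x)$. The ball $B(x,\varepsilon r_2(x))$ then lies within distance $r_2(x)/10<r_2(c)/8$ of $c$, hence in its core. Otherwise $r_2(x)\le20r(x)$, and (6) gives $\Pr[x\text{ is exposed}]\le20\gamma\varepsilon=1/1000$. In both cases (5) holds. ∎
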